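# Exact Graph Condition for Generic 3-D Network Localization and Formation Maneuver Control With Mutual Angle and Bearing Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Xie, and Li showed that followers in 3-D space can localize themselves and track a maneuvering formation over a multi-layer 4-rooted graph. We determine how far this graph condition can be weakened when sensing is mutual and every follower measures either unsigned angles or bearings. The measurements determine every generic configuration if and only if the graph is bearing rigid and, after certain pairs of degree-two agents are repeatedly deleted, a strict counting inequality holds on the angle agents. The condition can be tested in polynomial time. It also characterizes the leaderless graphs whose generic realizations in $\mathbb R^3$ are all globally angle rigid. With leaders and pooled measurements, it is necessary and sufficient for every generic formation to admit a globally convergent, possibly randomized, scheme that does not move followers off a stationary target. The least number of sensing links for $n_f$ followers is $\lceil 3n_f/2\rceil$, compared with $4n_f$ in a multi-layer graph.

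## I. Introduction

A team of agents without external positioning has to solve two problems together. It must recover its positions from relative measurements, and it must steer them to a moving target formation. Angle sensors are attractive for this task because they measure neither range nor absolute direction. However, angle equations are nonlinear, and they can have several isolated solutions.

Fang, Xie, and Li [1] avoid this ambiguity by converting measurements into linear displacement constraints. In $\mathbb R^3$, each of their followers has four earlier neighbors, and these five agents are within sensing range of one another. Their scheme converges globally and needs no persistent excitation. In an appendix, they relax the graph by allowing co-follower groups, which are localized jointly from exchanged measurements. Localizability is part of the definition of such a group. This leaves two questions: (i) which graphs allow the followers to be localized? (ii) how few links are enough?

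For bearings alone, the equations are linear and the answer is known [2], [3]. For angles in the plane, infinitesimal angle rigidity agrees with infinitesimal bearing rigidity [4], and signed angles admit a Laman-type characterization [5]; see also [6]. In 3-D space, the results we know of are rank conditions, infinitesimal equivalences, or sufficient constructions [7]–[10], as summarized in Table I. To our knowledge, no necessary and sufficient graph condition has been published for uniqueness at all generic 3-D configurations.

**Table I. Comparison with existing localizability conditions.**

| Work | Measurements | Space | Condition |
|---|---|---|---|
| [1] | Five types, mixed | $\mathbb R^d$ | Sufficient: $d+1$ earlier neighbors |
| [2], [3] | Bearings | $\mathbb R^d$ | Exact |
| [5] | Signed angles | $\mathbb R^2$ | Exact |
| [7], [8] | Angles or other local measurements | $\mathbb R^3$ | Rank conditions, sufficient constructions |
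| [9] | Angles, body-frame bearings | $\mathbb R^d$ | Infinitesimal equivalence |
| [10] | Signed dihedral angles | $\mathbb R^3$ | Sufficient: spanning 3-tree |
| This paper | Mutual angles and bearings, mixed | $\mathbb R^3$ | Exact for all generic configurations |

The contributions are as follows.

1. We characterize the mutual angle and bearing networks in $\mathbb R^3$ that are localizable at every generic configuration (Theorem 3). The result covers networks with at least four mutually adjacent leaders, and leaderless networks with angles only.
2. For networks with leaders and pooled measurements, we show that this condition is the exact limit for global formation control of generic formations without probing at the target (Theorem 4). When it fails, even centralized schemes fail on an open set of nominal formations.
3. We show that $\lceil 3n_f/2\rceil$ links are necessary and sufficient for $n_f$ followers. At most one more link allows bounded degree (Corollary 2).

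Sufficiency uses the idea of Connelly [11] that a stress transfers between equivalent realizations when one of them is generic. The counts resemble those for body–bar frameworks [12], and our minimal tight sets are analogous to Assur graphs [13]. Asking for uniqueness at all generic configurations follows the treatment of planar direction–length frameworks in [14].

Section II states the problem, and Section III introduces tight sets and ears. Sections IV and V prove the two directions of the characterization. Section VI treats control, Section VII gives examples, and Section VIII concludes.

## II. Problem Statement

### A. Notations

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple undirected graph on $n\ge3$ agents. A *configuration* $p$ assigns a point $p_i\in\mathbb R^3$ to each agent, with adjacent agents at different points. Write
$$e_{ij}=p_j-p_i,\qquad g_{ij}=e_{ij}/\|e_{ij}\|.$$
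Primes denote the same quantities in a second configuration $p'$. Two configurations are *similar* if $p'_i=\lambda Qp_i+t$ for all $i$, with $\lambda>0$, $Q\in O(3)$, and $t\in\mathbb R^3$.

A configuration is *generic* if its coordinates are algebraically independent over $\mathbb Q$. Almost every configuration is generic. We use two facts about a generic configuration repeatedly:

- A rational identity over $\mathbb Q$ that holds there holds identically.
- The vectors of two distinct edges, or of three edges not forming a triangle, are linearly independent.

A *bearing motion* of $(\mathcal G,p)$ is a family $x_i\in\mathbb R^3$ with $x_j-x_i\in\operatorname{span}(e_{ij})$ on every edge. Each edge imposes two scalar equations. The *trivial* motions $x_i=\lambda p_i+t$ form a space of dimension four. The pair $(\mathcal G,p)$ is *bearing rigid* if it has no other bearing motions. The graph is bearing rigid if this holds at generic $p$.

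### B. Sensing Model and Localizability

Both ends of an edge sense each other. A *bearing agent* $i$ measures $g_{ij}$ for every neighbor $j$. An *angle agent* $i$ measures $g_{ij}^Tg_{ik}$ for all neighbors $j,k$.

**Assumption 1.** The network is of one of two kinds.

- *Anchored:* there are at least four leaders. They are pairwise adjacent bearing agents and know their positions. Each follower is an angle agent or a bearing agent.
- *Free:* there are no leaders, and every agent is an angle agent.

**Remark 1.** The four leaders in [1] are noncoplanar and sense one another. The angles measured at such a leader determine all its bearings, so nothing is lost by treating leaders as bearing agents.

Two configurations are *equivalent* if they give the same measurements and the same leader positions. Vector families with equal Gram matrices differ by an orthogonal map. Hence the measurements agree exactly when there are $Q_i\in O(3)$, with $Q_i=I$ at every bearing agent, such that
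$$g'_{ij}=Q_ig_{ij}\quad\text{for every } i \text{ and every neighbor } j. \tag{1}$$
Applying (1) at both ends of an edge gives
$$(Q_i-Q_j)e_{ij}=0,\qquad ij\in\mathcal E. \tag{2}$$

**Definition 1.** A configuration $p$ is *localizable* if every equivalent configuration is similar to $p$. The network is *generically localizable* if every generic configuration is localizable.

With noncoplanar leaders, localizability means that every equivalent configuration equals $p$. For a free network it is global angle rigidity.

**Remark 2.** By the Tarski–Seidenberg theorem, the nonlocalizable configurations are described by the signs of finitely many nonzero polynomials over $\mathbb Q$. None of these vanishes at a generic point. Thus either almost every configuration is localizable, or a nonempty open set of configurations is not.

### C. Target Formation and Control Objective

For anchored networks we use the dynamics and targets of [1]:
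$$\dot p_i=u_i,\qquad p_i^*(t)=\beta(t)\Theta(t)r_i+\delta(t). \tag{3}$$
Here $r$ is the nominal configuration. The maneuver parameters $\beta>0$, $\Theta\in SO(3)$, and $\delta\in\mathbb R^3$ are continuously differentiable. The leaders are taken to be on their targets, which the leader controller of [1] achieves in finite time. Each follower keeps an estimate $\hat p_i$, and the objective is
$$\hat p_i(t)-p_i(t)\to0,\qquad p_i(t)-p_i^*(t)\to0. \tag{4}$$

## III. Tight Sets and Ears

For $X\subset\mathcal V$, let $\mathcal E_X$ be the set of edges with at least one end in $X$.

**Definition 2.** A nonempty set $X$ of angle agents is *tight* if $|\mathcal V\setminus X|\ge2$ and
$$2|\mathcal E_X|=3|X|.$$

**Definition 3.** An *ear* is a pair $\{a,b\}$ of angle agents of degree two that lie on a path $i,a,b,j$ with $i\ne j$. It is *admissible* if each of $i,j$ is a bearing agent or has at least three neighbors outside $\{a,b\}$. A *reduced network* is obtained by deleting admissible ears one at a time until none is left.

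**Lemma 1.** *Let $\mathcal G$ be bearing rigid.*

(i) *If $|\mathcal V\setminus X|\ge2$, then $2|\mathcal E_X|\ge3|X|$. Every degree is at least two, and there is no cut vertex.*

(ii) *Suppose $\mathcal V$ splits into two parts, each with at least two agents, joined by exactly two edges. Then these edges have no common end, and both parts induce bearing rigid graphs.*

(iii) *A tight set of size two is an ear. Deleting an ear, or attaching one between two distinct agents, preserves bearing rigidity.*

*Proof.* (i) A trivial motion that vanishes at two agents is zero. So the $2|\mathcal E_X|$ equations have no nonzero solution supported on $X$, which gives the count. Taking $|X|=1$ gives the degree bound. Scaling one side of a cut vertex about that vertex would be a nontrivial motion.

(ii) A common end would be a cut vertex. The motion spaces of the two parts have dimension at least four each. Four equations reduce their direct sum to dimension four, so both have dimension exactly four.

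(iii) Two agents of degree at least two that meet only three edges are adjacent and have degree two. Part (ii) shows that they form an ear and that the remaining graph is bearing rigid. For a newly attached ear, the three edge vectors are independent. Hence a motion that vanishes at $i,j$ also vanishes at $a,b$. ∎

An admissible ear has no redundant measurement. It is nevertheless determined, because distances are positive.

**Lemma 2.** *If deleting an admissible ear leaves a generically localizable network, then the original network is generically localizable.*

*Proof.* Let $p$ be generic and $p'$ equivalent to it. After applying a similarity, $p'=p$ outside the ear. Admissibility gives $Q_i=Q_j=I$, so $u=g_{ia}$ and $w=g_{bj}$ are the same in both configurations. The angles at $a$ and $b$ determine $c=g_{ab}$ up to reflection in $\operatorname{span}(u,w)$. In either configuration,
$$p_j-p_i=\ell_1u+\ell_2c+\ell_3w,\qquad \ell_1,\ell_2,\ell_3>0. \tag{5}$$
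The left side is not in $\operatorname{span}(u,w)$, so it fixes the side of that plane on which $c$ lies. This determines $c$, and then (5) determines the three lengths. ∎

## IV. Networks Without Tight Sets

In this section, $\mathcal G$ is bearing rigid and has no tight set. Fix a generic $p$ and an equivalent $p'$. Choose the matrices in (1) so that they take as few distinct values as possible.

### A. Clusters, Hinges, and Bodies

A *cluster* is a maximal set of agents with the same matrix. We write $Q_C$ for the matrix of cluster $C$. In an anchored network all bearing agents lie in one cluster.

For distinct clusters $C,D$, the matrix $Q_C^TQ_D\ne I$ fixes the vector of every edge between them. Three such edges cannot form a triangle, so their vectors would be independent. Therefore at most two edges join $C$ and $D$.

If there are two, we call them a *hinge*. Then $Q_C^TQ_D$ is the reflection in the plane spanned by the two edge vectors, and it is a rational function of these vectors. A *body* is the union of a maximal family of clusters connected through hinges.

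**Lemma 3.** *The clusters and hinges of a body form a tree, and no other edge joins two clusters of that body.*

*Proof.* Let $C_0,\dots,C_l$, with $l\ge2$, be distinct clusters such that consecutive ones are hinged. It suffices to show that no edge $ij$ joins $C_0$ to $C_l$. Put $R_s=Q_{C_{s-1}}^TQ_{C_s}$ and
$$M=R_2\cdots R_l=Q_{C_1}^TQ_{C_l}\ne I.$$
Such an edge would give $Me_{ij}=R_1e_{ij}$. This is a rational identity in $p$, so it holds wherever it is defined.

Translate $C_0$ by $\tau z$, where $z$ is any unit vector, and let $\tau\to\infty$. The matrix $M$ does not change, and $R_1$ is defined for all large $\tau$. The direction of $e_{ij}$ tends to $\pm z$. So do the directions of the two edges fixed by $R_1$. Since $R_1$ is orthogonal, $R_1z\to z$, and hence $Mz=z$. As $z$ was arbitrary, $M=I$, a contradiction. ∎

### B. Transfer of Stresses

Put $q_{ij}=Q_ie_{ij}=-q_{ji}$. This vector is a positive multiple of $p'_j-p'_i$.

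A *load* is a family $\mu_{ij}=-\mu_{ji}\perp q_{ij}$ on the edges. It is *balanced* at a set of agents if its sum over the edges leaving that set is zero. Given a load, define $\nu_{ij}=\nu_{ji}$ and $f_{ij}$ by
$$\mu_{ij}=q_{ij}\times\nu_{ij},\qquad \nu_{ij}\perp q_{ij},\qquad f_{ij}=(Q_i-Q_j)^T\nu_{ij}. \tag{6}$$
Then $f_{ij}=-f_{ji}$, and $f_{ij}\perp e_{ij}$ by (2).

**Lemma 4.** *If a load is balanced at every cluster, then $\sum_jf_{ij}=0$ at every agent $i$.*

*Proof.* Let $x\in\mathbb R^{3n}$ be arbitrary. Since $p$ is generic, there is a field derivation $\partial:\mathbb R\to\mathbb R$ with $\partial p=x$. Indeed, a derivation can be prescribed freely on a transcendence basis, and it extends over algebraic extensions in characteristic zero.

Applying $\partial$ to $Q_iQ_i^T=I$ shows that $(\partial Q_i)Q_i^T$ is skew-symmetric. It is therefore the cross product with a vector $\omega_i$. Equal matrices have equal derivatives, so $\omega_i$ is constant on each cluster. Applying $\partial$ to (2) gives
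$$(\omega_i-\omega_j)\times q_{ij}+(Q_i-Q_j)(x_j-x_i)=0.$$
Take the inner product with $\nu_{ij}$ and sum over the edges:
$$\sum_{ij\in\mathcal E}(\omega_i-\omega_j)^T\mu_{ij}+\sum_{ij\in\mathcal E}f_{ij}^T(x_j-x_i)=0.$$
The first sum vanishes because the load is balanced at every cluster. Thus the second sum vanishes for every $x$, which is the assertion. ∎

**Lemma 5.** *There is only one body.*

*Proof.* Suppose there are $k\ge2$ bodies, of which $k_1$ contain more than one agent. Let $F$ be the set of edges between different bodies.

*Step 1: some nonzero load on $F$ is balanced at every body.* The families $x$ that restrict to a trivial motion on each body form a space of dimension $3k+k_1$. The equations of $F$ reduce it to dimension four, so
$$2|F|\ge3k+k_1-4. \tag{7}$$

Assign an unknown $y_T\in\mathbb R^3$ to each body $T$. For each edge $ij\in F$ from $T$ to $T'$, impose $y_{T'}-y_T\in\operatorname{span}(q_{ij})$. These $2|F|$ equations have rank at most $3k-3$. A linear dependence among them is exactly a load on $F$ that is balanced at every body. A dependence exists in each of the following cases.

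- If $k_1\ge2$, then (7) gives $2|F|>3k-3$.
- If $k_1=1$, let $X$ consist of the $k-1$ singleton bodies. They are angle agents, and $\mathcal E_X=F$. Since $X$ is not tight, (7) is strict, so $2|F|>3k-3$.
- If $k_1=0$, the network is free, $k=n$, and $F=\mathcal E$. Now $y=p'$ is a nonconstant solution, so the rank is at most $3n-4$. Equality in (7) would make the complement of two adjacent agents tight. Hence $2|F|>3n-4$.

*Step 2: some body meets exactly two loaded edges.* Choose such a load with minimal support $F_0$, and let $F_0$ meet $k_0$ bodies. Deleting one edge of $F_0$ leaves independent equations, so $2|F_0|-2\le3k_0-3$. The average number of edges of $F_0$ at these bodies is thus below three. By balance, no body meets exactly one. Hence some body $T$ meets exactly two edges $ai$ and $bj$ of $F_0$, where
$$a,b\in T,\qquad i,j\notin T,\qquad \mu_{ai}=-\mu_{bj}\ne0.$$

A hinge can carry any prescribed total load, since the planes $q^\perp$ of its two edges span $\mathbb R^3$. By Lemma 3, we can therefore extend $\mu$ over the hinges, working inward from the leaves of each body, so that it is balanced at every cluster. Inside $T$ we load only the hinges on the path from the cluster of $a$ to the cluster of $b$. Lemma 4 now applies. Write $Q=Q_a$.

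*Step 3: suppose $a$ and $b$ lie in the same cluster.* Let $\eta$ be a unit normal to $e_{ai}$ and $e_{bj}$. Summing Lemma 4 over $T$ gives $f_{ai}=-f_{bj}$, so both vectors are parallel to $\eta$. Similarly, $\mu_{ai}$ is parallel to $Q\eta$.

It follows from (6) that $z=Q^T\nu_{ai}$ is nonzero and orthogonal to both $\eta$ and $e_{ai}$. Since $Q_i^T\nu_{ai}=z-f_{ai}$,
$$\|z\|^2=\|Q_i^T\nu_{ai}\|^2=\|z\|^2+\|f_{ai}\|^2.$$
Thus $f_{ai}=0$. The matrix $Q_i^TQ\ne I$ then fixes $z$ and $e_{ai}$, so it is the reflection in $\eta^\perp$. The same argument applies to $Q_j^TQ$, and hence $Q_i=Q_j$. The edges $ai$ and $bj$ therefore form a hinge, contrary to $i\notin T$.

*Step 4: suppose $a$ and $b$ lie in different clusters.* Let $C_0,\dots,C_l$ be the path between these clusters, with $a\in C_0$. Let $R_s=Q_{C_{s-1}}^TQ_{C_s}$ have unit normal $\eta_s$. On an edge $vw$ of the $s$th hinge,
$$f_{vw}=(I-R_s)Q_v^T\nu_{vw}\in\operatorname{span}(\eta_s). \tag{8}$$
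Since $i\notin T$, the edge $ai$ does not form a triangle with the first hinge. Therefore
$$\eta_1^Te_{ai}\ne0. \tag{9}$$
Lemma 4 at $a$ shows that $f_{ai}$ is parallel to $\eta_1$. It is also orthogonal to $e_{ai}$, so it vanishes by (9). Likewise $f_{bj}=0$.

If $l\ge2$, then $\eta_1$ and $\eta_2$ are not parallel, because $R_1R_2=Q_{C_0}^TQ_{C_2}\ne I$. For every $l\ge1$, Lemma 4 and (8) thus show that the vectors $f$ on the first hinge sum to zero by themselves at each agent. Each of the two hinge edges has an end not shared with the other, so $f$ vanishes on both.

By (8), $Q^T\nu$ is then orthogonal to $\eta_1$ on both edges, and so $\mu$ is parallel to $Q\eta_1$ on both. Balance at $C_0$ makes $\mu_{ai}$ parallel to $Q\eta_1$ as well. But $\mu_{ai}$ is nonzero and orthogonal to $Qe_{ai}$. This contradicts (9). ∎

### C. Uniqueness

**Theorem 1.** *Under Assumption 1, a bearing rigid network without tight sets is generically localizable.*

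*Proof.* By Lemmas 3 and 5, the clusters form a tree of hinges, and there are no other edges between clusters. Suppose there is a hinge. Every hinge splits $\mathcal V$ into two sides.

If one side were a single agent, that agent would be an angle agent of degree two. Giving it the matrix of its neighbors would preserve (1) and reduce the number of clusters. So both sides contain at least two agents.

By Lemma 1(ii), the two edges of each hinge have no common end. In particular, every cluster has at least two agents. Applying Lemma 1(ii) to one hinge after another shows that every cluster induces a bearing rigid graph. On a cluster $C$, the family $Q_C^Tp'$ is a bearing motion with the same edge directions as $p$. Hence
$$p'_w-p'_v=\lambda_CQ_C(p_w-p_v)\quad(v,w\in C),\qquad\lambda_C>0. \tag{10}$$

Take a hinge $\{ia,jb\}$ with $i,j\in C$ and $a,b\in D$, and let $\eta$ be its normal. By genericity,
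$$h:=\eta^T(p_j-p_i)=\eta^T(p_b-p_a)\ne0.$$
The vector $\eta'=Q_C\eta=-Q_D\eta$ is normal to both hinge edges in $p'$. Thus (10) gives
$$\lambda_Ch=\eta'^T(p'_j-p'_i)=\eta'^T(p'_b-p'_a)=-\lambda_Dh,$$
which is impossible.

There is therefore a single cluster. Bearing rigidity gives (10) on all of $\mathcal V$, so $p'$ is similar to $p$. ∎

## V. Networks With Tight Sets

Call a network *ambiguous* if some generic $p$ has an equivalent configuration $p'$ that is not similar to $p$ and whose points are pairwise distinct.

### A. Attaching an Ear to Two Configurations

**Lemma 6.** *Let $p$ be generic, and let $p'$ be an equivalent configuration with pairwise distinct points. Fix any matrices satisfying (1), and attach a new ear on a path $i,a,b,j$. Then $p$ and $p'$ extend to equivalent configurations of the larger network, with the same matrices at the old agents. The extension of $p$ is generic, and the extension of $p'$ has pairwise distinct points.*

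*Proof.* Put $\Delta=p_j-p_i$, $\Delta'=p'_j-p'_i$, and $M=Q_i^TQ_j$. Choose a unit vector $w$ such that $w$ is not parallel to $\Delta$ and $Q_jw$ is not parallel to $\Delta'$. If $M\ne I$, also require $Mw\ne w$.

Next choose a unit vector $u\perp(w-Mw)$ outside the planes $\operatorname{span}(w,\Delta)$ and $\operatorname{span}(Mw,Q_i^T\Delta')$. This is clearly possible if $M=I$. Otherwise the plane $(w-Mw)^\perp$ contains neither $w$ nor $Mw$, so it differs from both planes.

Set $u'=Q_iu$ and $w'=Q_jw$. Then $u'^Tw'=u^Tw$, and both triples $(u,w,\Delta)$ and $(u',w',\Delta')$ are independent.

Let $\eta$ be the unit normal to $u,w$ with $\eta^T\Delta>0$, and define $\eta'$ in the same way. For small $\varepsilon>0$, put
$$c=-\alpha(u+w)+\varepsilon\eta,\qquad c'=-\alpha(u'+w')+\varepsilon\eta',\qquad \alpha=\frac{\sqrt{1-\varepsilon^2}}{\|u+w\|}.$$
These are unit vectors with $c^Tu=c'^Tu'$ and $c^Tw=c'^Tw'$. If $\Delta=\xi_1u+\xi_2w+\gamma\eta$, then $\gamma>0$ and
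$$\Delta=\Big(\xi_1+\frac{\alpha\gamma}{\varepsilon}\Big)u+\frac{\gamma}{\varepsilon}\,c+\Big(\xi_2+\frac{\alpha\gamma}{\varepsilon}\Big)w.$$
All three coefficients tend to $+\infty$ as $\varepsilon\to0$, and the same holds for $\Delta'$. Using the coefficients as edge lengths places the ear in both configurations with equal angles. For small $\varepsilon$, the new points are distinct from all old points.

Now perturb $p_a$ and $p_b$, which perturbs $u,c,w$. Keep $u'=Q_iu$ and $w'=Q_jw$. The two inner product conditions still determine a unit vector near $c'$, because $c'$ has a nonzero normal component. The lengths stay positive and the points stay distinct. Thus an open set of positions $(p_a,p_b)$ works, and it contains a generic extension of $p$. ∎

### B. Reflecting an Agent of Higher Degree

The angles at an agent do not reveal the handedness of its edge directions. We exploit this near a configuration in which those directions are coplanar. The next lemma is proved in the Appendix.

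**Lemma 7.** *Let $\mathcal H$ be a bearing rigid graph with $2|\mathcal E(\mathcal H)|=3|\mathcal V(\mathcal H)|-4$, and let $v$ be a vertex. There is a configuration $p^0$ with pairwise distinct points such that $v$ and its neighbors are coplanar and $(\mathcal H,p^0)$ is bearing rigid.*

**Theorem 2.** *Under Assumption 1, a bearing rigid network that has a tight set but no admissible ear is ambiguous.*

*Proof.* Let $X$ be a minimal tight set. Its size is even.

First suppose $|\mathcal V\setminus X|=2$. Then the network is free and $2|\mathcal E|\le3n-4$. The angles at an agent of degree $k\ge2$ depend on $2k-3$ parameters. The measurement map therefore has rank at most $4|\mathcal E|-3n\le3n-8$. Its rank is constant near a generic $p$, so the nearby equivalent configurations form a manifold of dimension at least eight. The configurations similar to $p$ have dimension seven, so the network is ambiguous.

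From now on let $|\mathcal V\setminus X|\ge3$. We construct a generic $p$ and an equivalent $p'\ne p$ with pairwise distinct points. They will agree outside $X$, and they will give the same direction to some edge entering $X$. A similarity with these two properties is the identity, so $p'$ will not be similar to $p$.

*Case 1: $|X|=2$.* By Lemma 1, $X$ is an ear and $\mathcal G-X$ is bearing rigid. The ear is not admissible, so one of its ends, say $i$, is an angle agent of degree two in $\mathcal G-X$.

On $\mathcal G-X$ take $p'=p$ generic. Let $Q_i$ be the reflection fixing the two edge vectors at $i$, and let all other matrices be $I$. Apply Lemma 6. The extension has $g'_{jb}=g_{jb}$, while $g'_{ia}=Q_ig_{ia}\ne g_{ia}$ by genericity.

*Case 2: $|X|\ge4$.* Some $v\in X$ has degree at least three. Otherwise, since $|\mathcal E_X|<2|X|$, two agents of degree two in $X$ would be adjacent, and they would form a smaller tight set.

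Build an auxiliary graph $\mathcal K$ from a single edge by attaching ears until it has at least $|\mathcal V\setminus X|$ vertices. As in Lemma 1(iii), $\mathcal K$ is bearing rigid, and $2|\mathcal E(\mathcal K)|=3|\mathcal V(\mathcal K)|-4$. Identify $\mathcal V\setminus X$ with distinct vertices of $\mathcal K$. Let $\mathcal H$ be $\mathcal K$ together with $X$ and $\mathcal E_X$.

At a generic configuration, any bearing motion of $\mathcal H$ is trivial on $\mathcal K$. After subtracting that trivial motion, we obtain a motion of $\mathcal G$ supported on $X$, which is zero. Thus $\mathcal H$ is bearing rigid. Since $X$ is tight, Lemma 7 applies. It gives a configuration $p^0$ in which the edges at $v$ are coplanar and
$$\text{every bearing motion supported on } X \text{ is zero.} \tag{11}$$

Treat the positions outside $X$ as parameters, and put $Q_i=I$ there. Define
$$\Lambda:\ (p_i,Q_i)_{i\in X}\longmapsto\big(Q_i^Tg_{ij}(p)\big)_{(i,j)},$$
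where $(i,j)$ runs over both orientations of the edges in $\mathcal E_X$. The domain is open in $(\mathbb R^3\times O(3))^X$ and has dimension $6|X|$. The target is a product of spheres, of dimension $4|\mathcal E_X|=6|X|$.

The differential of $\Lambda$ is invertible at $(p^0,Q)$ for every $Q$. Indeed, a vector in its kernel satisfies $\dot g_{ij}=\omega_i\times g_{ij}$, where $\omega_i$ is the angular velocity of $Q_i$ and vanishes outside $X$. Comparing the two ends of an edge gives $(\omega_i-\omega_j)\times g_{ij}=0$. So $\omega$ is a bearing motion, and it vanishes by (11). Then $\dot g_{ij}=0$, and $\dot p=0$ by (11) again.

Let $Q^0_v$ be the reflection in the plane of the edges at $v$, and let $Q_i^0=I$ otherwise. Then $\Lambda(p^0,Q^0)=\Lambda(p^0,I)$. By the implicit function theorem, every $p$ near $p^0$ has a solution $(p',Q)$ near $(p^0,Q^0)$ of
$$\Lambda(p',Q)=\Lambda(p,I),\qquad p'=p\ \text{ outside } X.$$
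Hence $p'$ is equivalent to $p$, has pairwise distinct points, and preserves the directions of the edges entering $X$.

Take $p$ generic. Three edge directions at $v$ are independent, and $\det Q_v=-1$. Therefore $p'\ne p$. ∎

### C. The Graph Condition

**Theorem 3.** *Under Assumption 1, the following are equivalent.*

(a) *The network is generically localizable.*

(b) *The graph is bearing rigid, and a reduced network has no tight set.*

*Condition (b) does not depend on the order in which admissible ears are deleted, and it can be tested in polynomial time. If it fails, a nonempty open set of configurations is not localizable.*

*Proof.* Suppose $\mathcal G$ is not bearing rigid. Adding a small bearing motion to a generic $p$ preserves every bearing. In an anchored network the leader clique is bearing rigid, so some nonzero motion vanishes at all leaders. In a free network these configurations form a family of dimension at least five. Those similar to $p$ have dimension four, since an orthogonal map fixing two edge directions is the identity or one specific reflection. In both cases (a) fails.

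Now let $\mathcal G$ be bearing rigid, and fix any reduced network. It is bearing rigid by Lemma 1(iii).

- If it has no tight set, Theorem 1 and Lemma 2 give (a).
- If it has a tight set, it is ambiguous by Theorem 2. Lemma 6 preserves ambiguity as the ears are put back, so (a) fails.

This proves the equivalence for every deletion order. The open set comes from Remark 2.

For the test, we use Whiteley's theorem [2]. A graph is bearing rigid in $\mathbb R^3$ if and only if, after every edge is doubled, it contains $3n-4$ edges of which every nonempty subset $F$ satisfies $|F|\le3|\mathcal V(F)|-4$. The pebble game checks this in polynomial time [15].

Admissible ears are found from the degrees. To detect a tight set, minimize $2|\mathcal E_X|-3|X|$ over the sets of angle agents that contain one specified agent and avoid two others. Each of these $O(n^3)$ problems is a minimum cut problem. By Lemma 1(i), a tight set exists exactly when one of the minima is zero. ∎

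## VI. Control Design and Its Limit

Consider an anchored network. A *scheme* is a causal rule, possibly randomized, that computes the followers' inputs and estimates from $r$, the leaders' positions and velocities, and the measurements of all agents. For each outcome of its random choices, the closed loop must have a unique solution.

**Definition 4.** A scheme is *globally convergent* if (4) holds with probability one for every maneuver (3) and every initial configuration of the followers. It is *non-probing* if the inputs stay zero whenever the target is stationary and all followers start on it.

The controller of [1], with its estimates initialized at the target, is non-probing.

**Theorem 4.** *An anchored network admits a globally convergent non-probing scheme for every generic nominal configuration if and only if it satisfies Theorem 3(b). In that case the errors can be made zero in finite time. Otherwise, no such scheme exists for any $r$ in some nonempty open set.*

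*Proof.* Suppose the condition fails. Then every $r$ in some nonempty open set has an equivalent configuration $r'\ne r$. Take the stationary target $r$. Agents resting at $r'$ supply the same data as agents resting at $r$. For a non-probing scheme, resting at $r'$ is therefore a solution of the closed loop, and (4) fails.

Suppose the condition holds and $r$ is generic. The target of each follower is a fixed affine combination of four leader positions. So $p^*$ and $\dot p^*$ are available without the maneuver parameters. Use $u_i=\dot p_i^*+w_i$, and compare the measurements at time zero with those that $p^*(0)$ would give.

If they agree, then $p(0)=p^*(0)$, because similarities preserve localizability. Set $w=0$ and $\hat p=p^*$.

If they differ, draw a standard Gaussian vector and use it as the constant value of $w$ on $[0,1]$. Apply the inverse of the similarity in (3) to $p(1)$. In the resulting configuration the leaders are at their positions in $r$, and the followers have a joint density. This configuration is generic with probability one, so the measurements at time one determine $p(1)$.

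Set $\hat p(1)=p(1)$ and $\dot{\hat p}=u$. Use $w=p^*(1)-p(1)$ on $(1,2]$, and $w=0$ afterwards. Both errors vanish for $t\ge2$. ∎

**Remark 3.** This scheme shows that the graph condition is attained. Unlike the controller of [1], it pools all measurements, and we give no efficient method for solving the angle equations. Collision avoidance is not addressed. The impossibility statement applies to distributed and centralized schemes alike.

## VII. Examples

**Corollary 1.** *Under Assumption 1, a network is generically localizable in either of the following cases.*

(i) *It is bearing rigid, and at most one angle agent has degree two.*

(ii) *It is anchored, and its agents can be ordered, leaders first, so that every follower has two earlier neighbors.*

*Proof.* (i) Let $X$ be a nonempty proper subset of $\mathcal V$ consisting of angle agents, and let $b$ edges leave it. There is no cut vertex, so $b\ge2$. Hence
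$$2|\mathcal E_X|-3|X|=b+\sum_{i\in X}(\deg i-3)\ge1.$$

(ii) Two nonparallel edges determine the motion of each follower in turn, so the graph is bearing rigid. Also $|\mathcal E_X|\ge2|X|$ for every set $X$ of followers.

In both cases Theorem 1 applies. ∎

Part (ii) halves the number of earlier neighbors used in [1], and these neighbors need not sense each other. The next example is sparser.

*Capped ladder.* Let $a_0,b_0$ be two leaders. For $s=1,\dots,k$, add angle followers $a_s,b_s$ and the path $a_{s-1},a_s,b_s,b_{s-1}$. This ladder is bearing rigid by Lemma 1(iii). For $k\ge2$, its only ear is the last rung, which is not admissible. So the ladder is not generically localizable.

Now cap the far end. Either add one angle follower adjacent to $a_k$ and $b_k$, or, for $k\ge2$, add the edge $a_{k-1}b_k$. Exactly one angle agent has degree two, so Corollary 1(i) applies. Thus one triangle at the far end makes the whole ladder generically localizable, whatever its length.

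**Corollary 2.** *Consider anchored networks with $n_f$ followers, and count the edges that meet a follower.*

(i) *For every assignment of angle and bearing sensors, the least number of such edges in a generically localizable network is $\lceil3n_f/2\rceil$.*

(ii) *If a generically localizable network has only angle followers and exactly $3n_f/2$ such edges, then every follower is adjacent to a leader.*

(iii) *For $n_f\ge3$, $\lfloor3n_f/2\rfloor+1$ edges suffice with only two followers adjacent to leaders and all follower degrees at most four.*

*Proof.* Bearings determine angles, so it suffices to give constructions with angle followers.

(i) The lower bound follows from Theorem 3 and Lemma 1(i). To attain it, attach the followers in pairs as ears between two leaders. If one follower remains, join it to two leaders.

(ii) Deleting an ear preserves the equality, so any remaining followers form a tight set. By Theorem 3, all followers must be deleted in admissible ears. A follower has degree two when it is deleted. If it had been an end of an earlier ear, the last such ear would not have been admissible. Hence every ear has leaders at both ends.

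(iii) Use the capped ladders. ∎

## VIII. Conclusion

For mutual angle and bearing sensing in $\mathbb R^3$, localizability at all generic configurations is decided by bearing rigidity, deletion of admissible ears, and one strict count. With leaders and pooled measurements, the same condition decides whether every generic formation can be controlled globally without probing at the target. The number of links per follower can be lowered from four to three halves, and no further. Exact conditions for the other sensor types of [1], for one-way sensing, and for higher dimensions are not obtained here.

## Appendix: Proof of Lemma 7

The rank argument below is a direct form of the generic hyperplane section method of Lovász [16].

The bearing equations of $\mathcal H$ are independent at a generic configuration. For a nonempty edge set $F$, let $\kappa(F)$ be its number of components, and put $\rho(F)=|\mathcal V(F)|-\kappa(F)$. Each component has four trivial motions, so
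$$2|F|\le3\rho(F)-\kappa(F). \tag{12}$$
In particular, $\mathcal H$ has no triangle.

Let $S$ be the set of edges at $v$. Let $\mathcal P$ be the linear space of families $x$ in which $v$ and its neighbors have the same third coordinate. Its dimension is $3|\mathcal V(\mathcal H)|-|S|$. Choose $p^0\in\mathcal P$ with algebraically independent free coordinates. Its points are pairwise distinct.

Orient the edges, and write $x_e$ for the difference of $x$ along $e$. The space $U_e=\{x_e:x\in\mathcal P\}$ is the horizontal plane for $e\in S$. For all other edges it is $\mathbb R^3$, because there is no triangle.

Every bearing motion of $p^0$ lies in $\mathcal P$. Within $\mathcal P$, the bearing motions are the solutions of
$$f^Tx_e=0,\qquad f\in U_e\cap(p^0_e)^\perp. \tag{13}$$
This is one equation for each edge of $S$ and two for every other edge. If these $2|\mathcal E(\mathcal H)|-|S|$ equations are independent on $\mathcal P$, their solution space has dimension four and the lemma follows.

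Suppose they are dependent. Choose a dependence $(f_e)$ with minimal support $F$, so that $\sum_{e\in F}f_e^Ty_e=0$ for all $y\in\mathcal P$. Let $x\in\mathcal P$ solve the equations of $F$, and write $x_e=s_ep_e^0$ for $e\in F$.

The rank of these equations is constant near $p^0$ in $\mathcal P$. Hence, for each $y\in\mathcal P$, there is a smooth family $x(t)\in\mathcal P$ with $x(0)=x$ and
$$x_e(t)=s_e(t)(p_e^0+ty_e),\qquad e\in F.$$
Differentiating at zero and pairing with $f$ gives $\sum_{e\in F}s_ef_e^Ty_e=0$. So $(s_ef_e)$ is also a dependence. By the minimality of $F$, all $s_e$ are equal.

Consequently, the equations of $F$ have rank $D-1$, where $D$ is the rank of the map $x\mapsto(x_e)_{e\in F}$ on $\mathcal P$. Counting each coordinate separately,
$$D=2\rho(F)+\rho(F\cup S)-|S|.$$
Since the equations are dependent, $2|F|-|F\cap S|\ge D$.

Form $F^+$ by adding to $F$ every edge of $S$ whose end other than $v$ lies in $\mathcal V(F)$. The remaining edges of $S$ are pendant in $F\cup S$. Hence
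$$\rho(F\cup S)-|S|=\rho(F^+)-|F^+\cap S|,$$
and the preceding inequality becomes
$$|F|+|F^+|\ge2\rho(F)+\rho(F^+). \tag{14}$$

On the other hand, $\mathcal V(F^+)\subseteq\mathcal V(F)\cup\{v\}$, so $\rho(F^+)\le\rho(F)+\kappa(F)$. Applying (12) to $F$ and to $F^+$ gives
$$2|F|+2|F^+|\le3\rho(F)-\kappa(F)+3\rho(F^+)-1\le4\rho(F)+2\rho(F^+)-1.$$
This contradicts (14). ∎

## References

[1] X. Fang, L. Xie, and X. Li, "Integrated relative-measurement-based network localization and formation maneuver control (extended version)," arXiv:2310.18801, 2023.

[2] W. Whiteley, "Some matroids from discrete applied geometry," in *Matroid Theory*, Contemp. Math., vol. 197, 1996.

[3] S. Zhao and D. Zelazo, "Localizability and distributed protocols for bearing-based network localization in arbitrary dimensions," *Automatica*, vol. 69, 2016.

[4] G. Jing, G. Zhang, H. W. J. Lee, and L. Wang, "Angle-based shape determination theory of planar graphs with application to formation stabilization," *Automatica*, vol. 105, 2019.

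[5] J. Huang and G. Jing, "Signed angle rigid graphs for network localization and formation control," arXiv:2505.19945.

[6] J. Huang, G. Jing, K. Zhao, and Y. Song, "Equivalent graphical conditions for angle rigidity and angle-based network localization," arXiv:2611.02764.

[7] X. Fang, X. Li, and L. Xie, "Angle-displacement rigidity theory with application to distributed network localization," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[8] L. Chen and M. Cao, "Angle rigidity for multiagent formations in 3-D," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[9] J. F. Presenza, L. J. Colombo, I. Mas, and J. I. Giribet, "Angle rigidity for pose estimation in time-varying multi-robot networks," arXiv:2604.11754.

[10] C. Wan, "Signed dihedral-angle rigidity of three-dimensional graphs," arXiv:2612.40483.

[11] R. Connelly, "Generic global rigidity," *Discrete Comput. Geom.*, vol. 33, 2005.

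[12] R. Connelly, T. Jordán, and W. Whiteley, "Generic global rigidity of body–bar frameworks," *J. Combin. Theory Ser. B*, vol. 103, 2013.

[13] B. Servatius, O. Shai, and W. Whiteley, "Combinatorial characterization of the Assur graphs from engineering," *European J. Combin.*, vol. 31, 2010.

[14] K. Clinch, B. Jackson, and P. Keevash, "Global rigidity of 2-dimensional direction-length frameworks," arXiv:1607.00508.

[15] A. Lee and I. Streinu, "Pebble game algorithms and sparse graphs," *Discrete Math.*, vol. 308, 2008.

[16] L. Lovász, "Flats in matroids and geometric graphs," in *Combinatorial Surveys*, Academic Press, 1977.
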